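# Minimizing Sequences of D-Gap Functions: Jacobian Determinants and the Need for Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of generating a minimizing sequence of the D-gap function for a variational inequality problem in $\Re^n$ whose natural residual is $\kappa$-bi-Lipschitz. Neither differentiability nor monotonicity is assumed. If the Jacobian determinant of the residual varies by a factor of at most $D$, a random walk halves the residual with an expected number of evaluations polynomial in $n$, $\kappa$ and $D$. We prove lower bounds for unconstrained problems in which $\kappa$ is a fixed power of $n$. When evaluations have inverse-polynomial errors, randomized methods need a power of $D$ evaluations (for $n^{O(1)}\le D\le n^n$), and deterministic methods need $n^{\Omega(n)}$ even if $D=1$. With exact values and all derivatives, deterministic methods still need $2^{\Omega(\sqrt n)}$ evaluations when $D=1$.

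**Keywords** Variational inequality problems · D-gap functions · Minimizing sequences · Oracle complexity · Bi-Lipschitz maps

## 1 Introduction

Let $P\subset\Re^n$ be nonempty, closed and convex, and let $F:\Re^n\to\Re^n$ be locally Lipschitz. The problem VIP$(F,P)$ asks for $x^*\in P$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in P$. For $\beta>\alpha>0$, its D-gap function [1, 2] is
$$g_{\alpha\beta}=f_\alpha-f_\beta,\qquad f_\alpha(\tau)=\max_{x\in P}\Big\{F(\tau)^T(\tau-x)-\frac\alpha2\|\tau-x\|^2\Big\}.$$
Up to factors depending only on $\alpha$ and $\beta$, it equals $\|H\|^2$, where
$$H(\tau)=\tau-\operatorname{Proj}_P(\tau-F(\tau))$$
is the natural residual. In particular, $H=F$ when $P=\Re^n$.

Fukushima and Pang [3], and Ng and Tan [4] for nonsmooth $F$, gave conditions under which stationary sequences of $g_{\alpha\beta}$ are minimizing. Such results are meant to justify solving VIP$(F,P)$ by minimization, but they do not say what it costs to generate the sequence. Descent methods for nonsmooth $F$ are analyzed in [5, 6], where the rates rest on strong monotonicity or a restricted form of it. Here we determine what controls the cost under a conditioning hypothesis that involves no monotonicity:
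$$\kappa^{-1}\|\tau-\tau'\|\le\|H(\tau)-H(\tau')\|\le\kappa\|\tau-\tau'\|,\qquad\forall\tau,\tau'\in\Re^n.\tag{1}$$
Such a *$\kappa$-bi-Lipschitz* map is onto, so the problem has exactly one solution. The relevant quantity turns out to be the Jacobian determinant. We shall assume that
$$e^{V(\tau)}\le|\det\nabla H(\tau)|\le De^{V(\tau)}\quad\text{a.e., for some $\Lambda$-Lipschitz function }V.\tag{2}$$

An *$\eta$-oracle* for $H$ is a Borel map $\tilde H$ with $\|\tilde H-H\|\le\eta$ everywhere. The *local oracle* returns the germ of $H$ at the query point, and hence all its derivatives. Only queries are counted, and in the lower bounds the output counts as a query. The letters $c,C$ denote positive absolute constants.

**Theorem 1.1** *Suppose that (1) and (2) hold, and let $\|H(\tau_0)\|\le\rho$ and $0<\epsilon<\rho$. There is a randomized algorithm which, given $\tau_0,\rho,\epsilon,\kappa,D,\Lambda$ but not $V$, returns $\tau$ with $\|H(\tau)\|\le\epsilon$ after an expected number of at most*
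$$\big(2n\kappa D(1+\Lambda\rho)\big)^{C}\,\lceil\log_2(\rho/\epsilon)\rceil$$
*evaluations of $H$. Any $\eta$-oracle with $\eta\le c\epsilon/(n^{3/2}\log(2D)+n\kappa\Lambda\epsilon)$ may be used in place of $H$.*

For the lower bounds we take $P=\Re^n$. Fix a sufficiently large absolute constant $C_0$. Let $\mathcal H(n,D)$ be the class of $C^\infty$ maps $H$ with $\|H(0)\|\le1$ that satisfy (1) with $\kappa=n^{C_0}$ and (2) with $\Lambda=0$. No bound is imposed on their second derivatives. For these maps every stationary sequence of $g_{\alpha\beta}$ is minimizing, because $\|\nabla H^TH\|\ge\|H\|/\kappa$.

**Theorem 1.2** *Let $q\ge1$ be an integer, and let $n$ be sufficiently large in terms of $q$.*

(i) *Let $n^{Cq}\le D\le n^n$. For every randomized algorithm making at most $D^{c/q}$ queries, there are $H\in\mathcal H(n,D)$ and an $n^{-q}$-oracle for $H$ such that, with probability at least $1/2$, all queries $\tau$ satisfy $\|H(\tau)\|>c$.*

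(ii) *For every deterministic algorithm making at most $n^{cn/q}$ queries, there are $H\in\mathcal H(n,1)$ and an $n^{-q}$-oracle for $H$ such that all queries satisfy $\|H(\tau)\|>c$.*

**Theorem 1.3** *Let $n$ be sufficiently large. For every deterministic algorithm making at most $2^{c\sqrt n}$ queries to the exact local oracle, there is $H\in\mathcal H(n,1)$ such that all queries satisfy $\|H(\tau)\|>c$.*

A grid search reduces $\|H\|$ to a small constant with $(C\kappa^2)^n$ queries. Thus, for fixed $q\ge3$ and $n^{-q}$-oracles, the complexity of this task on $\mathcal H(n,D)$, $D\le n^n$, is determined up to polynomial equivalence. It is $(nD)^{O(1)}$ with randomization, and $D^{\Theta(1)}$ in the range of (i). Without randomization it is $n^{\Theta(n)}$.

Theorem 1.1 uses the fact that isoperimetric inequalities survive measure-preserving bi-Lipschitz maps. Abbasi-Yadkori et al. [7] used this fact to sample from nonconvex bodies. Optimization by sampling is familiar from convex programming [8]. Most of our work goes into the lower bounds.

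Exponential lower bounds are known for Brouwer fixed points [9, 10], where (1) is not imposed, and for real-valued Lipschitz objectives [11, 12]. Exponential gains from randomization are known for volume computation [13, 14] and for Goldstein stationarity [15, 16]. The difficulty here is that the hard instance must be a globally well-conditioned homeomorphism whose entire vector value is revealed at each query.

Section 2 collects four tools. Section 3 constructs maps that move points close to the integer lattice, and Sect. 4 assembles them into a bi-Lipschitz map. The theorems are proved in Sect. 5.

## 2 Notations and Preliminary Results

Except in the proof of Theorem 1.1, $n$ is large and all spaces have dimension $O(n)$. A smooth map is *tame* if its derivatives of each order $i\ge1$ are bounded by $n^{C_i}$, uniformly over all choices made in its construction. For a *tame diffeomorphism* we also require the inverse Jacobian to be bounded by $n^C$. These properties are preserved by a bounded number of compositions.

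*Smoothing at radius $\varrho$* means convolution with a smooth product probability density supported in the ball of radius $\varrho$. If $\varrho\ge n^{-C}$, it turns a polynomially bounded Borel map, or a 1-Lipschitz map, into a tame one.

Write $d(t)=\operatorname{dist}(t,\mathbb Z)$. Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$, and put $\sigma_i(t)=\sigma(t-i+1)$.

**Lemma 2.1** *Let $\mathcal R$ be a set of pairs $(z,\mu)$ with $\|\mu\|\le b\le1$, and let $\varrho\ge n^{-C}$. Suppose that any two of its pairs with $\|z-z'\|\le\varrho$ satisfy $\|\mu-\mu'\|\le\eta$. Then there is a tame map $\operatorname{dec}$, bounded by $b$, with $\|\operatorname{dec}(z)-\mu\|\le\eta$ on $\mathcal R$.*

*Proof* Partition the space into cubes of diameter $\varrho/4$. To a cube within distance $\varrho/4$ of some $z'$ with $(z',\mu')\in\mathcal R$, assign one such $\mu'$. Assign $0$ to the other cubes, and smooth at radius $\varrho/4$. □

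Let $\delta_0$ be a small absolute constant, and put
$$\gamma=\min\{\delta_0/10,10^{-4}\},\qquad\delta=\gamma^4,\qquad L=\lceil2/\delta\rceil.$$
Given an integer $k_0\ge40$, let $k=Lk_0$, and let $m$ be a sufficiently large absolute multiple of $k$. We write $A_I$ for the submatrix of $A$ with rows in $I$.

**Lemma 2.2** *There is $A\in\Re^{m\times k}$ such that:*

(i) *its singular values lie in $[\frac34\sqrt m,2\sqrt m]$;*

(ii) *$\|A_I\|\le\sqrt m/4$ whenever $|I|\le\delta_0m$;*

(iii) *$\|A_I\mu\|\ge c\sqrt m\|\mu\|$ whenever $|I|\ge\delta m/2$.*

*Proof* A standard Gaussian $p\times k$ matrix has all singular values within $\sqrt k+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$. If $p\ge2k$ and $t$ is small, its least singular value is below $t\sqrt p$ with probability at most $(Ct)^{p/2}$; see [17, Cor. 5.35] and [18, Prop. A.3]. Take $A$ Gaussian and apply union bounds over the sets $I$ of size $\lfloor\delta_0m\rfloor$ and $\lceil\delta m/2\rceil$. □

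If $\|\mu\|\le2/n$, then $\|A\mu\|_\infty\le1/8$. For such $\mu$, (i) and (ii) show that
$$d((A\mu)_l)\le\eta\text{ for all but }\delta_0m\text{ indices }l\quad\Longrightarrow\quad\|\mu\|\le\sqrt2\,\eta.\tag{3}$$

The next lemma adapts the hidden-path constructions of [9, 10, 19]. Here and in Sect. 5, the comparison with a truncated instance follows the zero-chain method of [20].

**Lemma 2.3** *There is a random tame map $f:\Re^{k_0}\to\Re^{k_0}$, bounded by $n^{-2}$, with the following property. If a procedure adaptively selects at most $n^{k_0/20}$ balls of radius $n^{-3}$ and is told $f$ on each, then with probability at least $3/4$,*
$$\|f(x)-x\|\ge2n^{-3}\tag{4}$$
*throughout these balls.*

*Proof* We work at a scale $n^2$ times larger, and put $\varrho=1/n$ and $N_0=\lfloor n^{k_0/10}\rfloor$. Let $v_i=0$ for $i\le0$, and let $v_1,\dots,v_{N_0+6}$ be independent and uniform in the unit ball. Such a point lies within $40\varrho$ of a given subspace of dimension at most three with probability at most $(C\varrho)^{k_0-3}$. So, with probability at least $7/8$, every $v_i$, $i\ge1$, is at distance at least $40\varrho$ from the span of any three others. If this fails, set $f=0$.

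For $s\in[i,i+1]$ let $\zeta(s)=v_i+\sigma(s-i)(v_{i+1}-v_i)$. Then
$$\|\zeta(s)-\lambda\zeta(s')\|\ge20\varrho\qquad(s\ge1,\ |s-s'|\ge2,\ 0\le\lambda\le1).\tag{5}$$
Let $r(x)$ be the distance from $x$ to $\zeta([0,N_0])$, and let $s_0(x)$ be the least parameter of a nearest point. Smooth $r/\varrho$ and $s_0$ at radius $\varrho$, obtaining $u$ and $s$. Where $r\le7\varrho$, (5) shows that $s_0$ changes by less than $2$ over a distance $\varrho$. Hence $|s-s_0|\le2$ there, and $s$ is tame there. Define
$$f=(1-\sigma(u-5))\,\zeta\big(s+4-8\sigma(u-3)\big).$$

If $u\ge6$, then $f=0$ and $\|x\|\ge r\ge5\varrho$. Suppose that $u<6$ and $s_0\le N_0-6$.

- If $u\le3$, then $f=\zeta(s+4)$, and (5) gives $\|f-x\|\ge16\varrho$.
- If $3\le u\le5$, then $f$ lies on the curve, so $\|f-x\|\ge r\ge2\varrho$.
- If $5\le u<6$, then $f=\lambda\zeta(s-4)$ with $\lambda\in[0,1]$. Either $s_0<1$, so that $f=0$ and $\|x\|\ge4\varrho$, or (5) gives $\|f-x\|\ge13\varrho$.

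Now answer the $t$-th request by the same formulas, with $[0,5t]$ in place of $[0,N_0]$. The centre of the $t$-th ball then depends only on $v_1,\dots,v_{5t-1}$. If it is within $10\varrho$ of a later segment, one endpoint of that segment is within $20\varrho$ of the span of the centre and the other endpoint. With probability at least $7/8$ this never happens. In that case all the answers agree with $f$, and each point of the $t$-th ball has $u\ge6$ or $s_0\le5t\le N_0-6$. □

The last tool combines random projection [21] with Klee's extension by shears [22].

**Lemma 2.4** *Let $x_t\mapsto y_t$ be a $\kappa$-bi-Lipschitz map on at most $n^{n/10}$ points of $\Re^n$. There is a $C^\infty$, $(Cn\kappa)^2$-bi-Lipschitz map of $\Re^n$, with Jacobian determinant identically $1$, that equals $y_t+x-x_t$ near each $x_t$.*

*Proof* A random orthogonal projection of rank $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ shrinks a given vector by more than a factor $n$ with probability at most $(C/n)^{(n-1)/2}$. Hence there is an orthogonal splitting $x_t=(x_t',x_t'')$, $y_t=(y_t',y_t'')$ such that
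$$\|x_t'-x_s'\|\ge\|x_t-x_s\|/n,\qquad\|y_t''-y_s''\|\ge\|y_t-y_s\|/n$$
for all $s,t$. Prescribe $f_1=y_t''-x_t''$ on a tiny ball about $x_t'$, and $f_2=y_t'-x_t'$ on a tiny ball about $y_t''$. Both maps are $Cn\kappa$-Lipschitz. Extend them by Kirszbraun's theorem and smooth at a smaller radius. The required map is $(x',x'')\mapsto(x',x''+f_1(x'))$ followed by $(x',x'')\mapsto(x'+f_2(x''),x'')$. □

## 3 Rounding by Diffeomorphisms

Put $\varepsilon=n^{-4}$. Call $z\in\Re^m$ *rounded* if $d(z_l)\le2\varepsilon$ for all but $\delta m$ indices, and let $\mathcal C$ be the set of rounded vectors. Define
$$N(u)=\frac1m\sum_l\Big(1-\sigma\big(d(u_l-\tfrac12)/\varepsilon-1\big)\Big),$$
a smoothed proportion of the coordinates near $\mathbb Z+\frac12$. Note that $N\le\delta$ on $\mathcal C$.

For $n^{-C}\le\eta\le\varepsilon$, let $\operatorname{rd}_\eta$ be an increasing tame diffeomorphism of $\Re$ that commutes with integer translations and maps $[-\frac12+\eta,\frac12-\eta]$ into $[-\eta,\eta]$. Scalar maps act on vectors coordinatewise.

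Let $A_0$ consist of the first $k_0$ columns of $A$. For $\mu=(\mu_1,\dots,\mu_L)\in\Re^k$, define $R_\mu(z)=z^L$, where
$$z^0=z,\qquad z^i=\operatorname{rd}_\varepsilon(z^{i-1}-A_0\mu_i).\tag{6}$$
If $\|\mu\|\le1/n$, a coordinate within $2\varepsilon$ of an integer is sent at each step to within $\varepsilon$ of that integer.

**Lemma 3.1** *There is a tame map $h:\Re^m\to\Re^k$, bounded by $\sqrt L\,n^{-2}$, whose value is computed by $L$ evaluations of $f$. If (4) holds at these $L$ points, then $R_{h(z)}(z)$ has all but $\delta m$ coordinates within $\varepsilon$ of $\mathbb Z$.*

*Proof* For $\mu\in\Re^{k_0}$ with $\|\mu\|\le n^{-2}$, put
$$J(z)=\{l:d(z_l)>\varepsilon\},\qquad I(z,\mu)=\{l:d(z_l-(A_0\mu)_l-\tfrac12)<\varepsilon\}.$$
Let $\mathcal R$ consist of the pairs with $|I(z,\mu)|>\delta m$ and $|J(z)|\le|I(z,\mu)|+\delta m/2$.

Take two such pairs with $\|z-z'\|\le\varepsilon$. Both $I(z,\mu)$ and $I(z',\mu')$ lie in $J(z')$, so they share at least $\delta m/2$ indices. At these indices $|(A_0(\mu-\mu'))_l|\le3\varepsilon$, whence $\|\mu-\mu'\|\le C\varepsilon$ by Lemma 2.2(iii). Let $\operatorname{dec}_0$ be the map given by Lemma 2.1. Define $h(z)=(\mu_1,\dots,\mu_L)$ by running (6) with $\mu_i=f(\operatorname{dec}_0(z^{i-1}))$.

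By (4), no pair $(z^{i-1},\mu_i)$ belongs to $\mathcal R$. Moreover, $J(z^i)\subset I(z^{i-1},\mu_i)\subset J(z^{i-1})$. So each step either leaves $|J|\le\delta m$ or lowers $|J|$ by more than $\delta m/2$. □

We call $z$ *sound* if the hypothesis of Lemma 3.1 holds at $z$. Choose $\varepsilon'=n^{-C}\le\varepsilon$ so small that changing $\mu$ by $5\varepsilon'$ changes $R_\mu(z)$ by at most $\varepsilon$. By (3) and Lemma 2.1 there is a tame map $\operatorname{dec}$, bounded by $1/n$, such that
$$\|\operatorname{dec}(w+A\mu)-\mu\|\le5\varepsilon'$$
whenever $\|\mu\|\le1/n$ and $d(w_l)\le\varepsilon'$ for all but $2\delta m$ indices.

For $s\in[0,1]$ define $\mathcal K_s(u,z)=(u',z')$ by
$$u'=u+s\big(\operatorname{rd}_{\varepsilon'}(u)-u+Ah(z)\big),\qquad z'=z+s\big(R_{\operatorname{dec}(u')}(z)-z\big).$$
Thus $h(z)$ is stored in $u$ and then read back to round $z$. Each of the two steps is increasing in every coordinate that it changes. Hence $\mathcal K_s$ is a tame diffeomorphism, tame also in $s$, and it has these properties:

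(K1) $\mathcal K_0$ is the identity.

(K2) If $z\in\mathcal C$, then $z'\in\mathcal C$.

(K3) If $s=1$, $N(u)\le2\delta$ and $z$ is sound, then $z'\in\mathcal C$.

We also need an exact coordinate for the vector stored in a sharply rounded point.

**Lemma 3.2** *Let $0<\theta\le1/n$. There are a diffeomorphism $\Sigma$ of $\Re$, an open set $U\subset\Re^m$, smooth maps $a:U\to\Re^k$ and $\omega:U\to[0,1]$, and a tame map $\hat a$ on $\Re^m$ independent of $\theta$, such that:*

(i) *$|\Sigma(t)-t|\le1$ and $\theta\le\Sigma'\le4$, and $\theta/\Sigma'$ is tame uniformly in $\theta$;*

(ii) *$U$ is a disjoint union of discs $\{w+Aa:\|a\|<1/n\}$, $w\in W$; on each disc $a(w+Aa)=a$ and $\omega$ is constant;*

(iii) *$\|\nabla a\|\le32$ and $\|\nabla\omega\|\le n^C/\theta$, and the closure of $\{\omega>0,\ \|a\|\le1/(2n)\}$ lies in $U$;*

(iv) *if $\operatorname{dist}(\hat z,\mathcal C)<2\varepsilon$, then $\Sigma(\hat z)\in U$, $\omega(\Sigma(\hat z))=1$, $a(\Sigma(\hat z))=\theta\hat a(\hat z)$ and $\|\hat a(\hat z)\|\le1$.*

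*Proof* Let $\Sigma(0)=0$ and $\theta/\Sigma'(t)=1-(1-t_0)\sigma(8d(t)-2)$, with $t_0\in(0,1)$ chosen so that $\Sigma(1)=1$. Then $t_0\ge\theta/4$, which gives (i). Also $\Sigma(i+t)=i+\theta t$ for $i\in\mathbb Z$ and $|t|\le1/4$.

Fix a smooth $\psi$ supported in $[-2,2]$, with $\psi(t)=t$ on $[-1,1]$, $|\psi|\le2$ and $|\psi'|\le4$. For $0<\varrho\le1/n$ put
$$G_\varrho(w)=\sum_l\sum_{i\in\mathbb Z}\psi\big((w_l-i)/\varrho\big)A_l^T.$$
Suppose that $d(w_l)\le2\gamma\varrho$ for all but $3\gamma m$ indices, and that $\|a\|\le6\gamma\varrho$. At most $576\gamma^2m$ coordinates of $Aa$ exceed $\varrho/2$ in modulus. So all but $\delta_0m$ coordinates of $w+Aa$ lie where $\psi'=1$, and Lemma 2.2 gives
$$\nabla_aG_\varrho(w+Aa)\succeq\Big(\frac9{16}-\frac5{16}\Big)\frac m\varrho I=\frac m{4\varrho}I.\tag{7}$$

Now take $\varrho=\theta/n$, and define
$$N_1(w)=\frac1m\sum_l\sigma\Big(\frac{d(w_l)}{\gamma\varrho}-1\Big),\qquad W=\{G_\varrho=0,\ N_1<3\gamma\},\qquad\omega=1-\sigma\Big(\frac{N_1(w)}\gamma-1\Big).$$
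If $w+Aa=w'+Aa'$ with $w,w'\in W$ and $\|a\|,\|a'\|<1/n$, then (3) gives $\|a-a'\|\le6\gamma\varrho$, and (7) gives $a=a'$. The implicit function theorem and (7) show that $U$ is open and give the derivative bounds. The set
$$\{w+Aa:G_\varrho(w)=0,\ N_1(w)\le2\gamma,\ \|a\|\le1/(2n)\}$$
is closed and lies in $U$. This proves (ii) and (iii).

If $\operatorname{dist}(\hat z,\mathcal C)<3\varepsilon$, then $\|G_{1/n}(\hat z)\|\le5\gamma^2m$. By (7), the equation $G_{1/n}(\hat z-A\hat a)=0$ has a unique solution with $\|\hat a\|\le20\gamma^2/n$, and this solution is tame in $\hat z$. Extend it to $\Re^m$ by a cutoff that equals $1$ within distance $2\varepsilon$ of $\mathcal C$.

For $\hat z$ as in (iv), let $w=\Sigma(\hat z)-\theta A\hat a$. Since $\Sigma$ is affine within $1/4$ of each integer, $G_\varrho(w)=G_{1/n}(\hat z-A\hat a)=0$. Also $N_1(w)\le\delta+6400\gamma^2\le\gamma$. This proves (iv). □

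We call the points $\Sigma(\hat z)$ in (iv) *tight*. They form an open set.

## 4 A Family of Bi-Lipschitz Maps

Let $S\ge2$ and $4Sm\le n$. The map will act on $S$ *levels* $x_j=(z,e,u^0,u^1)\in(\Re^m)^4$, placed at geometrically decreasing scales. Each level rounds its block $z$. It does so by storing information in the rounded output of the next finer level, and it resorts to its own random shifts only when that source fails. As a result, the shifts can be discovered only one at a time.

A *node* at level $j$ is a binary word $\nu$ of length $j-1$. Each node carries two *shifts* $\xi^0_\nu,\xi^1_\nu\in[0,1]^m$. In Steps 1–3 we fix a node and a parameter $p\in[0,3]$.

**Step 1: rounding $z$.** Put
$$c_\nu(x)=5\big(N(u^0+\xi_\nu^0)-\delta\big)/\delta,\qquad\lambda(e)=\sigma(N(e)/\delta-1).$$
Define $\mathcal M(x)=(\hat z,\hat e,\hat u^0,\hat u^1)$ by the following successive operations.

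1. Apply $\mathcal K_{s^1}$ to $(u^1+\xi^1_\nu,z)$, where $s^1=\sigma_3(p)\sigma_5(c_\nu)\lambda(e)$, and subtract the shift again.
2. Apply $\mathcal K_{s^0}$ to $(u^0+\xi^0_\nu,z)$, where $s^0=\sigma_3(p)\lambda(e)$, and subtract the shift again.
3. Apply $\mathcal K_1$ to $(e,z)$.

No strength $s^i$ depends on the variables that its own operation changes. So $\mathcal M$ is a tame diffeomorphism.

**Step 2: using the finer level.** Let $\Phi(x)$ be the supremum, over all values of the block $e$, of $\operatorname{dist}(\hat z,\mathcal C)$ computed with $p=3$. This function is $n^C$-Lipschitz. Choose $r=n^{-C}\le\varepsilon'$ so small that, over a distance $3r$, $\Phi$ changes by at most $\varepsilon/2$ and $N$ by at most $\delta/50$. One further smallness condition on $r$, involving only $h$ and $\mathcal K_s$, appears in Proposition 5.1.

Let $\varphi$ be the indicator of $\{\Phi\le\varepsilon/2\}$ smoothed at radius $r$, and put
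$$b(x,p)=\sigma_2(p)\big(1-\sigma_1(c_\nu)+\sigma_4(c_\nu)\big)\varphi(x).$$
Note that $b$ does not depend on $e$. Let $\chi(a)=1-\sigma(4n\|a\|-1)$. For a parameter $\omega\in[0,1]$, let $\mathcal E$ act on $(a,x)\in\Re^k\times\Re^{4m}$ by
$$a'=a+\omega b\chi(a)h(e),\qquad e'=e+\omega b\chi(a')\big(R_{a'}(e)-e\big).$$
Since $\|h\|\,\|\nabla\chi\|\le1/2$, this is a tame diffeomorphism. By Lemma 3.1,
$$\omega b=1,\ \ \|a\|\le r,\ \ e\text{ sound}\quad\Longrightarrow\quad e'\in\mathcal C\ \text{ and }\ \lambda(e')=0.\tag{8}$$
Put $\Gamma=(\mathrm{id}\times\mathcal M)\circ\mathcal E$, and write its value as $(\mu,\hat z,\hat e,\hat u^0,\hat u^1)$.

**Step 3: orthogonalization.** This step prevents the distortions of different levels from multiplying. Dots denote first variations, and $\Sigma'(\hat z)$ is regarded as a diagonal matrix. Define the linear map
$$\mathcal T_{\hat z}(\dot\mu,\dot{\hat z},\dot{\hat e},\dot{\hat u})=\Big(\nabla\hat a\,\dot{\hat z},\ \ \dot{\hat z}-\theta\Sigma'(\hat z)^{-1}A\nabla\hat a\,\dot{\hat z},\ \ \dot\mu,\ \dot{\hat e},\ \dot{\hat u}\Big).$$
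It is tame in $\hat z$ and has a left inverse of norm at most $n^C$, uniformly in $\theta$.

At $a=0$ and $\omega=1$, split $\mathcal T\nabla\Gamma=[J_a\ J_x]$, and put
$$B_0=-(J_x^TJ_x)^{-1}J_x^TJ_a,\qquad Y=J_a+J_xB_0,\qquad Q=g_0(Y^TY)^{-1/2},\qquad B=B_0Q.$$
Here $g_0=n^{-C}\le1$ is chosen so that $Q\preceq I$. The matrices $B$ and $Q$ are tame in $(x,p)$.

Let $\chi_1(a)=1-\sigma(\|a\|/r_1)$, where $r_1=n^{-C}\le r$ is sufficiently small. Define $\mathcal G(a,x)=(\tilde a,\tilde x)$ by
$$\tilde x=x+\omega\chi_1(a)B(x)a,\qquad\tilde a=a-\omega\chi_1(a)(I-Q(\tilde x))a.$$
The first step moves $x$ by at most $r/2$ and is a $\frac12$-Lipschitz perturbation of the identity in $x$. The second is proper in $a$, with Jacobian $Q_1+t(I-Q)aa^T$, where $t\ge0$ and $Q_1\succeq Q$ commutes with $Q$. Since $1+ta^TQ_1^{-1}(I-Q)a\ge1$, the Sherman–Morrison formula bounds its inverse by $n^C$. Thus $\mathcal G$ is a tame diffeomorphism. At $a=0$ and $\omega=1$ we have
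$$\mathcal T\nabla(\Gamma\circ\mathcal G)=[\,g_0O\ \ J_x\,],\qquad O^TO=I,\quad O^TJ_x=0.\tag{9}$$

All tameness bounds in Steps 1–3 are independent of $\theta$.

**Step 4: assembly.** Given $x=(x_1,\dots,x_S)$, set $p_\emptyset=3$. For $\nu$ at level $j<S$, set
$$p_{\nu0}=3\sigma_1(p_\nu)\big(1-\sigma_2(c_\nu(x_j))\big),\qquad p_{\nu1}=3\sigma_1(p_\nu)\,\sigma_3(c_\nu(x_j)).$$
At most one node of each level has $p_\nu>0$, and we call it *active*. Let $p_j$ be the sum of the $p_\nu$ at level $j$. Level $j$ uses the maps of its active node, with $p=p_j$. These maps do not depend on the node when $p<1$, so they are defined and smooth everywhere.

The map $\Psi_S$ replaces $x_S$ by $\mathcal M(x_S)$ and then $\hat z$ by $z_S'=\Sigma(\hat z)$. For $j<S$, the map $\Psi_j$ acts on $x_j$ and on the current $z$-block $v$ of level $j+1$.

- If $v=w+Aa\in U$, it computes $(\mu,\hat x)=\Gamma\circ\mathcal G(a,x_j)$ with $\omega=\omega(v)$, and replaces $(v,x_j)$ by $(w+A\mu,\hat x)$.
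- If $v\notin U$, it replaces $x_j$ by $\mathcal M(x_j)$.

In both cases it then replaces $\hat z$ by $z_j'=\Sigma(\hat z)$.

The maps $\mathcal E$ and $\mathcal G$ are the identity when $\omega=0$ or $\|a\|\ge1/(2n)$. By Lemma 3.2, $\Psi_j$ is therefore a diffeomorphism in $(v,x_j)$ that depends smoothly on $x_1,\dots,x_{j-1}$. Put
$$\Psi=\Psi_1\circ\cdots\circ\Psi_S,\qquad\vartheta=g_0\theta,\qquad|x|_*^2=\sum_j\vartheta^{2(j-1)}\|x_j\|^2.$$

**Proposition 4.1** *If $\theta=n^{-C}$ is small enough, then $\Psi$ is $n^{C_1}$-bi-Lipschitz for $|\cdot|_*$ and $|\Psi(x)-x|_*\le C\sqrt m$. Here $C_1\ge1$ is an absolute constant, and the bounds hold for every realization of $f$ and of the shifts.*

*Proof* Each block is changed a bounded number of times, each time by at most $C\sqrt m$. This gives the second assertion. For the first, it suffices to bound $\nabla\Psi$ and its inverse at an arbitrary point. Below, $M$ denotes powers of $n$ that are independent of $\theta$, and $K$ denotes fixed powers of $n/\theta$.

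Call level $j<S$ *linked* if $b(x',p')>0$ for some $\|x'-x_j\|\le r$ and $|p'-p_j|\le r$. Level $S$ is not linked. We record three facts.

(a) If $j<S$ is not linked, then $\mathcal E$ is the identity near the relevant points, so $B=0$ and $Q=g_0I$ there. Locally, $\Psi_j$ transforms $v$ and $(x_j,p_j)$ separately.

(b) If $j$ is linked, then $p_j>1$, and $c_\nu<1$ or $c_\nu>3$. Hence $p_{j+1}=3$ in a neighbourhood.

(c) If $j-1$ and $j$ are linked, then $z_j'$ is tight. Indeed $p_j=3$ by (b), and $\varphi>0$ somewhere within $r$ of $x_j$, which gives $\Phi(\tilde x)\le\varepsilon$.

Take a variation $\dot x$, and let $\dot y=\nabla\Psi\,\dot x$. Let $\dot a_j$ be the variation of $a(z_{j+1}')$, or $0$ if this is undefined.

Call $j$ *interior* if $j-1$, $j$ and $j+1$ are linked. At such a level, $p_j=3$ and $\omega=1$ locally, $\|a\|\le\theta$, and $\dot a_{j-1}=\theta\nabla\hat a\,\dot{\hat z}_j$. By (9) and tameness, the vector $Z=\mathcal T\nabla(\Gamma\circ\mathcal G)(\dot a_j,\dot x_j)$ satisfies
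$$\|Z-g_0O\dot a_j-J_x\dot x_j\|\le M\theta\|(\dot a_j,\dot x_j)\|\le M^2\theta\|Z\|.$$
The first component of $Z$ is $\dot a_{j-1}/\theta$. The second is $\Sigma'(\hat z_j)^{-1}$ times the variation of $z_j'-Aa(z_j')$, a quantity that $\Psi_{j-1}$ preserves. This quantity, $\mu$, $\hat e$ and $\hat u$ can all be read from the final outputs $y_j,y_{j+1}$. Hence all components of $Z$ but the first are bounded by $K(\|\dot y_j\|+\|\dot y_{j+1}\|)$.

Take $\theta$ small. Considering the first component of $Z$, and then $O^TZ$, we obtain at interior levels
$$\|\dot a_{j-1}\|\le(1+1/S)\,\vartheta\|\dot a_j\|+M\|\dot x_j\|,\tag{10}$$
$$\vartheta\|\dot a_j\|\le(1+1/S)\|\dot a_{j-1}\|+K(\|\dot y_j\|+\|\dot y_{j+1}\|).\tag{11}$$
For a quantity indexed by $j$, let a bar denote $\vartheta^{j-1}$ times the norm of its variation. Step 4 gives
$$\bar p_1=0,\qquad\bar p_{j+1}\le M\vartheta(\bar p_j+\bar x_j).\tag{12}$$

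*The bound on $\nabla\Psi$.* Suppose that all $\bar x_j\le1$. Then all $\bar p_j\le1$ by (12), and $\bar z_j'\le K$ at unlinked levels by (a).

Let $[i,l]$ be a maximal interval of linked levels. From $\bar z'_{l+1}\le K$ we get $\bar z_l'\le K$ and, if $l>i$, $\bar a_{l-1}\le K$. Iterating (10) gives $\bar a_j\le K$ for $i\le j<l$, since $(1+1/S)^S<3$. For these $j$, fact (c) shows that $z_j'$ depends on $z'_{j+1}$ only through $a(z'_{j+1})$. So $\bar z_j'\le K$ at every level, and therefore $\bar y_j\le K$.

*The bound on the inverse.* Suppose that all $\bar y_j\le1$, and let $\Pi=\max_j\bar p_j$. The quantities $w$, $\mu$ and $\omega$ at level $j$ are determined by $y_{j+1}$. Since $\Gamma\circ\mathcal G$ has a tame inverse and $\Sigma'\ge\theta$,
$$\bar x_j+\bar a_j\le M(\bar{\hat z}_j+\Pi)+K,\qquad\bar{\hat z}_{j+1}\le M\bar a_j+K,\qquad\bar{\hat z}_1\le K.\tag{13}$$
At unlinked levels $\bar a_j\le K$ by (a). In a maximal linked interval, use (13) at the two ends and (11) in between. This gives $\bar a_j\le M\Pi+K$ at all levels, and then $\bar x_j\le M\Pi+K$ by (13).

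Now (12) yields $\Pi\le M\vartheta\Pi+K$. As $M$ does not depend on $\theta$, we may arrange that $M\vartheta\le1/2$. Then $\Pi\le K$, and all $\bar x_j\le K$. □

## 5 The Cost of Minimizing Sequences

List the shifts recursively in this order: those of the subtree at $\nu0$, then $\xi^0_\nu$, then those of the subtree at $\nu1$, then $\xi^1_\nu$. The last one is $\xi^1_\emptyset$, and its index is at least $2^S$.

Define $\Psi^{[t]}$ by making two changes in the construction:

- if $\xi^1_\nu$ has index greater than $t$, set $s^1=0$ and $\varphi=1$ at $\nu$;
- if $\xi^0_\nu$ has index greater than $t$, also set $s^0=0$ and $c_\nu=0$.

The constants in Step 3 can be chosen to serve for all these variants. The map $\Psi^{[t]}$ depends only on $f$ and the first $t$ shifts.

A shift $\xi^i_\nu$ at level $j$ is *typical at $x$* if $N(u^i+\xi^i_\nu)\le\delta$, where $u^i$ is the block of $x_j$. Call $x$ *sound* if the following holds at every node, for every point within $2r$ of the corresponding $x_j$: the block $e$ is sound, and so is the block $z$ after operations 1 and 2 of Step 1, for all strengths $(s^0,s^1)\in[0,1]^2$.

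**Lemma 5.1** *Let $1\le t\le2^S$. If $x$ is sound and all shifts of index at least $t$ are typical at $x$, then $\Psi(x)=\Psi^{[t]}(x)$ and $z_1'$ is tight.*

*Proof* Suppose that $\xi^1_\nu$ is typical. We claim that $\Phi=0$ within $2r$ of $x_j$. Take $p=3$ and any $e$. If $\lambda(e)<1$, operation 3 rounds $z$ by (K3). If $\lambda(e)=1$ and $\sigma_5(c_\nu)=1$, operation 1 does. Otherwise $c_\nu<5$, and operation 2 does. The claim follows from (K2).

Hence $\varphi=1$ within $r$ of $x_j$, and $z_j'$ is tight if $p_\nu=3$. This applies in particular to the root.

If $\xi^0_\nu$ is typical, then $c_\nu\le1/10$ within $r$ of $x_j$, so all $\sigma_i(c_\nu)$ vanish there. Thus both constructions have the same numbers $p_\nu$.

It remains to show that $s^i$ vanishes at an active node $\nu$ whenever $\xi^i_\nu$ has index greater than $t$. This must hold near all points used in Steps 1–3. It is clear if $p_\nu<2$, or if $i=1$ and $c_\nu(x_j)<4$. Assume that neither is the case. The shift preceding $\xi^i_\nu$ in the list is typical.

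The node $\nu$ cannot be at level $S$. If it were and $i=1$, the preceding shift would be $\xi^0_\nu$, giving $c_\nu\le0$. If it were and $i=0$, we would have $\nu=\nu'10\cdots0$ with preceding shift $\xi^0_{\nu'}$, and $\nu$ would be inactive.

So the preceding shift is $\xi^1_{\nu i}$. Our assumptions give $p_{\nu i}=3$, and $b=1$ within $r$ of $x_j$. By the first part, $z'_{j+1}$ is tight, so $\omega=1$ and $\|a\|\le\theta<r$. Now (8) gives $\lambda(e')=0$ for all $\|a\|\le r$ and all inputs within $r$ of $x_j$. This region contains neighbourhoods of all the points used. □

**Proposition 5.1** *Let $k_0\ge C$, $4Sm\le n$ and $T:=\lfloor n^{k_0/100}\rfloor\ge2^S$. There are a random $n^{C_1}$-bi-Lipschitz map $H\in\mathcal H(n,n^{8C_1Sm})$ and a random $n^{C-S}$-oracle $\tilde H$ for it with the following property. If a deterministic procedure asks for at most $2^S$ values of $H$, or for at most $T$ values of $\tilde H$, then with probability at least $1/2$ all its queries satisfy $\|H\|>c$.*

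*Proof* Take $f$ from Lemma 2.3, and take the shifts independent and uniform. Use orthonormal coordinates for $|\cdot|_*$, and extend $\Psi$ by the identity to $\Re^n$. Let $y^*$ have $z$-block $(\frac12,\dots,\frac12)$ at level $1$ and vanish elsewhere. Put
$$H(\tau)=\frac{\Psi(y^*+C\sqrt m\,\tau)-y^*}{C\sqrt m}.$$
By Proposition 4.1, $H$ belongs to the stated class. If $z_1'$ is tight, it is at distance at least $\sqrt m/4$ from $(\frac12,\dots,\frac12)$, so $\|H\|>c$. We may thus regard the queries as made to $\Psi$.

*Exact values.* Consider the run in which the $t$-th query is answered by $\Psi^{[t]}$. The $t$-th query is then independent of the shifts of index at least $t$. Each of these fails to be typical with probability at most $2^m(4\varepsilon)^{\delta m}\le n^{-k_0}$. The total failure probability is at most $T2^{S+1}n^{-k_0}\le1/4$.

Next fix the shifts. For each query and each node, perform the evaluations of $h$ occurring in the definition of soundness, at $x_j$ and for $(s^0,s^1)$ in a grid of mesh $r$. Request $f$ on a ball of radius $n^{-3}$ about each of its arguments. By tameness, if $r=n^{-C}$ is small enough, these balls contain the arguments that arise from all strengths and all points within $2r$ of $x_j$. Hence they determine the answer.

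At most $T2^Sn^C\le n^{k_0/20}$ balls are requested. By Lemma 2.3, all queries are sound with probability at least $3/4$. So, with probability at least $1/2$, Lemma 5.1 shows that this run is the true one and that $z_1'$ is always tight.

*Inexact values.* Define $\Psi^\circ$ as $\Psi^{[1]}$, except that level $S$ merely replaces its block $z$ by a nearest integer vector, which is tight. This map depends on no shift.

Suppose that $x$ is sound and all shifts are typical at $x$. We compare $\Psi^\circ(x)$ with $\Psi(x)=\Psi^{[1]}(x)$. Both computations produce a tight $z'_S$. By (8) and (K3), every $z_j'$ is then tight in both.

Let $\Delta_j$ be the distance between the two values of $a(z_{j+1}')$. Then $\Delta_{S-1}\le1$, and $\Delta_{j-1}\le M\theta\Delta_j$ by Lemma 3.2(iv). The final outputs at level $j<S$ differ by at most $M\Delta_j$, and those at level $S$ by at most $M$. We may assume that $M\theta\le1/n$. Including the weights $\vartheta^{j-1}$, we get
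$$|\Psi^\circ(x)-\Psi(x)|_*\le n^{C-S}.$$

Let the oracle use $\Psi^\circ$ wherever this inequality holds, and $\Psi$ elsewhere. The two probability estimates above apply equally to the run answered by $\Psi^\circ$, and they complete the proof. □

*Proof of Theorem 1.2* (i) Take $S=q+C$, so that the oracle error is at most $n^{-q}$. Take the largest $k_0$ with $n^{8C_1Sm}\le D$. For $n^{Cq}\le D\le n^n$ and large $n$, Proposition 5.1 applies and $T\ge D^{c/q}$. Apply it to each value of the algorithm's random seed. By averaging, some realization $(H,\tilde H)$ has the required property.

(ii) Use the same parameters with $D=n^n$. Fix a realization for which all queries $\tau_t$ of the given algorithm satisfy $\|H(\tau_t)\|>c$. Apply Lemma 2.4 to the restriction of $H$ to these points and $0$, obtaining $H_1\in\mathcal H(n,1)$. The map that equals $\tilde H$ at the queries and $H_1$ elsewhere is an $n^{-q}$-oracle for $H_1$, and it produces the same run. □

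*Proof of Theorem 1.3* Take $S=k_0=\lfloor c\sqrt n\rfloor$ in Proposition 5.1. Answer a query $\tau_t$ by the germ of $\tau\mapsto H(\tau_t)+\tau-\tau_t$. This uses one value of $H$ per query. So, for some realization, the first $2^S$ queries satisfy $\|H(\tau_t)\|>c$. Lemma 2.4, applied to these points and $0$, gives a map in $\mathcal H(n,1)$ with exactly the germs that were reported. □

*Proof of Theorem 1.1* It suffices to pass from $\|H(\tau_0)\|\le\rho$ to a point with $\|H\|\le\rho/2$, and then to repeat. Put
$$\lambda=C(n+\log D)/\rho+4\sqrt n\,\kappa\Lambda,\qquad r=1/(\lambda\kappa\sqrt n).$$
The hypothesis on $\eta$ gives $\lambda\sqrt n\,\eta\le1$ and $\eta\le\rho/8$ at every repetition.

Let $\pi$ have density proportional to $\exp(-\lambda\|\tilde H\|_1)$. Start uniformly in the ball of radius $r$ about $\tau_0$, and run the lazy Metropolis chain for $\pi$, with proposals uniform in balls of radius $r$. Each step needs at most one evaluation. Each proposal is accepted with probability at least $e^{-3}$.

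Let $E$ denote expectation for the density proportional to $e^{-\lambda\|y\|_1}$, and put $w=\exp(-V\circ H^{-1})$. By (2) and a change of variables, the image of $\pi$ under $H$ has density proportional to
$$e^{-\lambda\|y\|_1}\,w(y)\,w_1(y),\qquad1\le w_1\le e^2D,\tag{14}$$
and $\log w$ is $\kappa\Lambda$-Lipschitz. Since $\kappa\Lambda\le\lambda/4$,
$$\pi\{\|H\|>\rho/4\}\le e^2D\,5^ne^{-\lambda\rho/8}\le1/4.\tag{15}$$

We next prove an isoperimetric inequality. In one dimension, the smaller tail of the Laplace distribution equals its density divided by $\lambda$. Changing one coordinate at a time therefore gives, for independent $Y,Y'$,
$$E|u(Y)-u(Y')|\le(2\sqrt n/\lambda)\,E\|\nabla u\|.$$
Let $u\ge0$ be bounded and Lipschitz, and let it vanish with probability at least $1/2$. Apply the last inequality to $uw$, and absorb the term containing $\nabla w$, using $\lambda\ge4\sqrt n\kappa\Lambda$. This gives
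$$E[uw]\le(4\sqrt n/\lambda)\,E[\|\nabla u\|w].\tag{16}$$

Let $S_1,S_2,S_3$ be a Borel partition with $\operatorname{dist}(S_1,S_2)\ge r/(2n)$. The function
$$u_0(y)=\min\{1,\ (2n\kappa/r)\operatorname{dist}(y,H(S_1))\}$$
equals $0$ on $H(S_1)$ and $1$ on $H(S_2)$. Apply (16) to the positive and negative parts of $u_0$ minus its median, add the results, and use (14). We obtain
$$\pi(S_3)\ge\frac{c}{n^2\kappa^2D}\min\{\pi(S_1),\pi(S_2)\}.\tag{17}$$

The transition laws from two points at distance at most $r/(2n)$ have common mass at least $c_2=e^{-3}/4$. Given a Borel set $\mathcal A$, let $S_1\subset\mathcal A$ and $S_2\subset\mathcal A^c$ consist of the points from which the chain changes side with probability less than $c_2/2$. These sets are at distance at least $r/(2n)$.

If either set has less than half the measure of its side, the stationary flow out of $\mathcal A$ is at least $(c_2/4)\min\{\pi(\mathcal A),\pi(\mathcal A^c)\}$. Otherwise the flow is at least $c_2\pi(S_3)/4$, and (17) applies. Hence the conductance satisfies $\phi\ge c/(n^2\kappa^2D)$.

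For a lazy reversible chain whose initial law is at most $M_0\pi$, the total variation distance from $\pi$ after $t$ steps is at most $\sqrt{M_0}(1-\phi^2/2)^t$ [23, Cor. 1.5]. The normalizing constant of $\pi$ is at most $e(2\kappa/\lambda)^n$, and the initial ball has volume at least $(2r/\sqrt n)^n$. Thus
$$\log M_0\le4+\lambda\rho\sqrt n+n\log(n\kappa^2).$$

After $C\phi^{-2}(1+\log M_0)$ steps, (15) shows that $\|H\|\le\rho/4$ with probability at least $1/2$. Accept the point if $\|\tilde H\|\le3\rho/8$, and restart otherwise. An accepted point has $\|H\|\le\rho/2$, and the expected number of trials is at most two. □

**Remark 5.1** The points produced by successive halvings converge to the solution, and $g_{\alpha\beta}$ tends to zero geometrically along them. By [4, Theorem 1.2(i)], they also form a stationary sequence.

**Remark 5.2** Theorem 1.2 uses the errors of the oracle. For exact oracles, our results place the deterministic complexity of $\mathcal H(n,1)$ between $2^{c\sqrt n}$ and $n^{Cn}$. We have not closed this gap, and we claim no lower bound for constant $\kappa$.

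**Example 5.1** Suppose that (1) holds. Since $H-\mathrm{id}=-\operatorname{Proj}_P\circ(\mathrm{id}-F)$, condition (2) can sometimes be read from $F$ alone.

(a) Let $P$ be arbitrary, and let $\nabla F-I$ have rank at most $s$ almost everywhere. Its kernel and range may vary discontinuously and need not be known. At most $s$ eigenvalues of $\nabla H$ differ from $1$, and their moduli lie in $[1/\kappa,\kappa]$. So (2) holds with $D=\kappa^{2s}$ and $\Lambda=0$.

(b) Let $P$ be a box or the nonnegative orthant. Suppose that, for almost every $\tau$, some ordering of the variables makes $\nabla F(\tau)-I$ strictly triangular. The ordering may depend on $\tau$. The same ordering makes $\nabla H(\tau)-I$ strictly triangular, so (2) holds with $D=1$ and $\Lambda=0$.

In case (b), and in case (a) for fixed $s$, Theorem 1.1 solves VIP$(F,P)$ with an expected number of evaluations polynomial in $n$, $\kappa$ and $\log(\rho/\epsilon)$.
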